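# A Data-Rate Theorem for Distributed Safe Consensus Under Private Time-Varying Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the bit rate a network needs to reach consensus while each agent stays in a moving convex corridor that only it observes. The agents are single integrators in $\mathbb R^d$ with asymmetric actuator dynamics. They share a clock and coordinates, and interact only through error-free digital links on a connected undirected graph with end-to-end latency $\tau$. The corridors have bounded velocity, overlap with a clearance of $T$ seconds, and are seen $H$ seconds ahead. Let $\gamma=T-\max\{\tau-H,0\}$ and $r=\max\{1,\lfloor H/\tau\rfloor\}$. For deterministic protocols and worst-case corridors in a large bounded workspace, no finite rate suffices if $\gamma\le0$. Otherwise the least rate per link is of order

$$\frac1\gamma\Big(1+\frac\tau\gamma\Big)^{\beta},\qquad \beta=\frac{(d-1)^r}{(d+1)^r-(d-1)^r}.$$

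The constants depend only on $d$, on $\max\{1,H/\tau\}$, and on the diameter and maximum degree of the graph. The lower bound holds for all actuator limits. For $d=1$, the upper bound needs only agents faster than the boundaries. For $d\ge2$, it needs speeds of order workspace diameter over $\gamma$, which is unavoidable in general. For scalar agents on a tree of diameter $D$ with $H\le\tau$ and $\gamma>0$, the critical rate is exactly $(D+2)/\gamma$.

## I. Introduction

Consensus is a basic mechanism of multi-agent coordination [1], and it is well understood when each agent is confined to a fixed convex set [2]. In safety-critical tasks the admissible sets move, each agent senses only its own, and the actuators have unequal limits in different directions.

Sinha and Kumar [3] formulate safe consensus in this setting for scalar agents. Their controller enforces asymmetric input bounds and time-varying output bounds, provided that every agent is given a common safe core and a reference trajectory inside it. When the corridors are private, the network must construct such a core itself and keep it current. The question is how much communication this takes.

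Existing results cover neighboring problems. Data-rate theorems give the information needed for stabilization and invariance [4]–[6], including the effects of delay and advance warning on a scalar plant [7]. Unconstrained consensus needs only one bit per link and step [8]. Funnel coupling synchronizes heterogeneous agents using exact, instantaneous measurements [9]. For static data, distributed convex optimization and feasibility have been studied in communication complexity [10], [11], with tradeoffs between rounds and bits in [12], [13]. To our knowledge, matching bounds were not known for moving private constraints.

This paper proves such bounds. The main contributions are as follows.

- For deterministic protocols and convex corridors of bounded velocity, safe consensus in every bounded workspace is possible at a finite rate, with suitable actuators, exactly when $\tau<T+H$.
- Under an explicit actuator condition, we construct a protocol attaining the rate in the abstract (Theorem 1). The rate does not depend on the size or shape of the corridors, and it depends on the network only through its diameter and latency.
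- We prove a converse with the same exponent, on every connected graph and in every dimension (Theorem 2). Without preview, the rate diverges like $(T-\tau)^{-(d+1)/2}$. For $d\ge2$, the exponent falls in steps at $H=2\tau,3\tau,\dots$.
- For scalar agents on trees with $H\le\tau$, we find the critical rate exactly (Theorem 3).

Several tools are borrowed. The description of convex sets follows Dudley and Bronshtein [14], [15] and is mergeable in the sense of [16]. Its moving frame is an affine version of the zooming quantizer [17]. The converse uses indistinguishability chains [18] and round elimination for pointer chasing [19], which was embedded in static planar convex sets in [12]. The new ingredient is the coupling of spatial accuracy with refresh time over several scales, which produces the exponent $\beta$.

## II. Problem Formulation

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $\mathsf h_K$ be the support function of $K$. For an ellipsoid $E$, write $s\diamond E$ for its dilation by $s$ about its center. We use two standard facts [20].

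- **Cancellation.** For nonempty compact convex sets, $K+Q\subseteq K'+Q$ implies $K\subseteq K'$.
- **John's theorem.** The least-volume ellipsoid $G$ containing a convex body $K$ satisfies $\frac1d\diamond G\subseteq K$.

**Assumption 1.** The graph is undirected and connected, with $N\ge2$ agents, hop diameter $D$ and maximum degree $\nu$.

Agent $i$ has position $x_i\in\mathbb R^d$ and one actuator of the type used in [3], [21] for each coordinate $k$:

$$\dot x_i=u_i,\qquad \dot u_{i,k}=p_{1,i}\,\sigma_{i,k}(u_{i,k})\,v_{i,k}-p_{2,i}\,u_{i,k}. \tag{1}$$

Here $v_i$ is the command and $p_{1,i},p_{2,i}>0$. The function $\sigma_{i,k}$ is continuously differentiable and positive on $(\underline u_{i,k},\overline u_{i,k})\ni0$, and vanishes at the endpoints. The product of these intervals is the input set $\mathcal U_i$.

Fix a convex body $\mathcal S$ (the workspace), a convex body $W$ with $0$ in its interior (the boundary velocities), and $T>0$. The set $W$ need not be symmetric.

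**Assumption 2.** The corridors $\mathcal X_i(t)\subseteq\mathcal S$ are compact and convex. For $s\le t$,

$$\mathcal X_i(t)\subseteq\mathcal X_i(s)+(t-s)W,\qquad \mathcal X_i(s)\subseteq\mathcal X_i(t)-(t-s)W. \tag{2}$$

For every $t$, the set $\bigcap_i\mathcal X_i(t)$ contains a translate of $-TW$. Such a family is called *admissible*.

**Remark 1.** For $d=1$ and $W=[\underline w,\overline w]$, the endpoints move with velocities in $W$ and the common width is at least $T(\overline w-\underline w)$. If $W$ is a centered ball of radius $w$, the corridors have Hausdorff speed at most $w$ and share a ball of radius $wT$.

**Assumption 3.** Each direction of each edge is a link of rate $R$. Its time is divided into slots of length $1/R$, with a phase fixed by the designer. One bit is chosen at the start of each slot and delivered $\tau_0>0$ seconds after its end. At time $t$, agent $i$ knows its own state history, its corridor on $[0,t+H]$ with $H\ge0$, and the bits delivered so far. The clock, coordinates, graph and problem constants are known to all agents.

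A *protocol* is any deterministic rule under which this information determines each agent's bits and motion. Memory and computation are unrestricted.

**Definition 1.** A solution achieves *safe consensus* if it is complete, each $v_i$ is bounded, $u_i(t)\in\mathcal U_i$ and $x_i(t)\in\operatorname{int}\mathcal X_i(t)$ for all $t\ge0$, and $x_i(t)-x_j(t)\to0$ for all $i,j$.

**Definition 2.** A rate $R$ is *sufficient* if, for every $\varsigma>0$, one protocol of rate $R$ achieves safe consensus for all admissible families and all initial states with $x_i(0)+\varsigma\mathbb B\subseteq\mathcal X_i(0)$ and $u_i(0)\in\mathcal U_i$.

**Problem 1.** Find the infimum $R^\star$ of the rates that are sufficient in every workspace, with actuator limits allowed to depend on the workspace.

The answer involves the quantities

$$\tau=D\tau_0,\qquad \mu=\max\{\tau-H,0\},\qquad \gamma=T-\mu,\qquad r=\max\{1,\lfloor H/\tau\rfloor\},$$

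and, for $\gamma>0$,

$$q=\frac{d-1}{d+1},\qquad \beta=\frac{q^r}{1-q^r},\qquad \Lambda=\frac1\gamma\Big(1+\frac\tau\gamma\Big)^\beta .$$

Define $\theta\in(0,1]$ by $H+\mu=(r+1-\theta)\tau$. Thus $\theta=1$ if $H\le\tau$ or $H/\tau$ is an integer. Note that

$$\tfrac{d-1}{2}(1-q)=q. \tag{3}$$

**Remark 2.** For $d=1$, Definition 1 is the objective of Problem 2 in [3]. The information structure differs: digital links replace exact relative measurements, the protocol's memory is initialized, and no core or reference is supplied.

## III. Main Results

Define the *depth* of a point in corridor $i$ by

$$\phi_i(t,x)=\min_{\|n\|=1}\frac{\mathsf h_{\mathcal X_i(t)}(n)-n^\top x}{\mathsf h_W(-n)} .$$

It is concave in $x$ and Lipschitz in $(t,x)$. For $c\ge0$, one has $\phi_i(t,x)\ge c$ exactly when $x-cW\subseteq\mathcal X_i(t)$. By (2),

$$\phi_i(t,x)\ge\phi_i(s,x)-(t-s),\qquad s\le t. \tag{4}$$

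We first reduce the control problem to finding a common deep point. Fix $0<\delta\le T/3$ and suppose that, for every $i$,

$$W\subset\mathcal U_i\ \text{ if }d=1,\qquad (\mathcal S-\mathcal S)/\delta\subset\mathcal U_i\ \text{ if }d\ge2. \tag{5}$$

For $d\ge2$, let $F(e)=e/\delta$. For $d=1$, let $F(e)=\operatorname{sat}_W(e/\delta)+\kappa e$, where $\operatorname{sat}_W$ is projection onto $W$ and $\kappa>0$ satisfies $W+\kappa(\mathcal S-\mathcal S)\subset\mathcal U_i$ for all $i$. Given a waypoint signal $z_i(t)$ and $\varepsilon>0$, set $\zeta_i=x_i+\varepsilon u_i$ and invert the actuator as in [3]:

$$v_{i,k}=\frac{p_{2,i}u_{i,k}+\big(F_k(z_i-\zeta_i)-u_{i,k}\big)/\varepsilon}{p_{1,i}\,\sigma_{i,k}(u_{i,k})}. \tag{6}$$

**Proposition 1.** *Assume (5). Suppose that, at rate $R$ and from a known time $t_*$ on, all agents can compute the same piecewise continuous signal $z(t)$ with $\min_i\phi_i(t,z(t))\ge2\delta$. Then $R$ is sufficient.*

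*Proof.* Before $t_*$, agent $i$ picks a point $z_i$ of depth at least $T$ in its own corridor every $\delta$ seconds. From $t_*$ on it sets $z_i=z$. By (4), $\phi_i(t,z_i(t))\ge2\delta$ at all times. The law (6) gives

$$\dot\zeta_i=F(z_i-\zeta_i),\qquad \varepsilon\dot u_i=\dot\zeta_i-u_i,\qquad \varepsilon\dot x_i=\zeta_i-x_i, \tag{7}$$

and these equations have complete solutions.

Let $m_i(t)=\phi_i(t,\zeta_i(t))$. For $d\ge2$, concavity and (4) give $\dot m_i\ge-1+(2\delta-m_i)/\delta$ almost everywhere. For $d=1$, write $\mathcal X_i=[\underline x_i,\overline x_i]$, so that $m_i$ is the smaller of $(\zeta_i-\underline x_i)/\overline w$ and $(\overline x_i-\zeta_i)/|\underline w|$. While the first is at most $\delta$, we have $z_i-\zeta_i\ge\delta\overline w$, hence $\dot\zeta_i\ge\overline w$, so it cannot decrease. The second is treated likewise. In both cases,

$$m_i(t)\ge\min\{m_i(0),\delta\}.$$

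For small $\varepsilon$, the right side exceeds a positive constant that depends on $\varsigma$ but not on $\varepsilon$. Thus $\zeta_i,z_i\in\mathcal S$, and by (5) $\dot\zeta_i$ stays in a compact convex subset of $\mathcal U_i$. By (7), $u_i(t)$ is a weighted mean of $u_i(0)$ and past values of $\dot\zeta_i$. It therefore stays in a compact subset of $\mathcal U_i$, so (6) is well defined and bounded. For small $\varepsilon$, the point $x_i=\zeta_i-\varepsilon u_i$ has positive depth.

After $t_*$, the difference $\zeta_i-\zeta_j$ decays exponentially, at rate at least $1/\delta$ for $d\ge2$ and $\kappa$ for $d=1$. By (7), $x_i-x_j$ also decays exponentially. ∎

Next we normalize. By John's theorem there are an invertible matrix $L$ and a point $w_0\in W$ with $\mathbb B\subseteq L(W-w_0)\subseteq d\mathbb B$. In the coordinates $L(x-tw_0)$, Assumption 2 holds with $W$ replaced by $L(W-w_0)$, and the workspace moves in a known way. A waypoint of depth $2\delta$ amounts to a translate of $-2\delta W$ inside all corridors, so it may be found in either system. From now on,

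$$\mathbb B\subseteq W\subseteq d\mathbb B .$$

Then $\phi_i$ is $1$-Lipschitz in $x$ and $d$-Lipschitz in $t$. Put

$$\psi_i(t,x)=\phi_i(t-\mu,x)-\mu,\qquad \Omega_a(t)=\{x:\min\nolimits_i\psi_i(t,x)\ge\gamma-a\}.$$

By (4), $\psi_i\le\phi_i$. Since $H+\mu\ge r\tau$, agent $i$ knows $\psi_i(t,\cdot)$ at time $t-r\tau$. Assumption 2 gives $\Omega_0(t)\ne\emptyset$. For $z\in\Omega_0(t)$ and $0<a'\le a$, the Lipschitz bounds and concavity give

$$z+a\mathbb B\subseteq\Omega_a(t),\qquad z+\tfrac{a'}{a}\big(\Omega_a(t)-z\big)\subseteq\Omega_{a'}(t),\qquad \Omega_a(t)\subseteq\Omega_{a+d|t-s|}(s). \tag{8}$$

Say that an ellipsoid $G$ *fits* a set $K$ if $\frac1{2d}\diamond G\subseteq K\subseteq G$.

**Lemma 1.** *Let $d\ge2$, let $0<\epsilon\le1$, and let $E$ be an ellipsoid. There is a map $\mathbf s$ from nonempty compact convex subsets of $E$ to integer vectors with the following properties.*

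1. *The entrywise maximum of any finite collection of its values can be encoded in $C_d\,\epsilon^{-(d-1)/2}$ bits.*
2. *If $K=\bigcap_iK_i$ has interior points, then $\max_i\mathbf s(K_i)$ determines an ellipsoid $G\supseteq K$. If $G$ does not fit $K$, then $\operatorname{vol}G\le2d^d\epsilon\operatorname{vol}E$ and $K$ contains no translate of $(2d\epsilon)\diamond E$.*

*Proof.* After an affine map, $E=\mathbb B$. Let $m=\lceil\sqrt{d/\epsilon}\,\rceil$, and let $Y$ be the set of points of $\frac1m\mathbb Z^d$ on the boundary of $[-2,2]^d$. The entry of $\mathbf s(K_i)$ at $y\in Y$ is $\lfloor2\operatorname{dist}(y,K_i)/\epsilon\rfloor$. An entrywise maximum then has entries $s_y=\lfloor2f(y)/\epsilon\rfloor$, where $f=\max_i\operatorname{dist}(\cdot,K_i)$ is convex and $1$-Lipschitz.

The set $Y$ is covered by $2d(4m+1)^{d-2}$ straight rows of $4m+1$ points. Along a row, the successive differences $\Delta_j$ of the entries satisfy $|\Delta_j|\le2m+1$. Convexity gives $\Delta_{j+1}\ge\Delta_j-1$. So $\Delta_j+j$ is a nondecreasing integer sequence with length and range $O(m)$, and there are $2^{O(m)}$ such sequences. The first entry has $O(m^2)$ possible values. Each row therefore costs $O(m)$ bits, which proves property 1.

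For property 2, let

$$P=\{x\in\mathbb B:\|x-y\|\ge\epsilon s_y/2\text{ for all }y\in Y\}\supseteq K .$$

Suppose $x\in P$ has distance $e>0$ from $K_i$, and let $n$ be the unit vector from its projection on $K_i$ to $x$. The ray from $x$ in direction $n$ reaches the boundary of the cube after a distance at least $1$. Choose $y\in Y$ within $\sqrt\epsilon/2$ of that point, and put $\alpha=n^\top(y-x)\ge1/2$. Then $f(y)\ge\alpha+e$, and

$$\alpha+\epsilon/4\ \ge\ \sqrt{\alpha^2+\epsilon/4}\ \ge\ \|x-y\|\ \ge\ f(y)-\epsilon/2 .$$

Thus $e\le\epsilon$, and $\operatorname{conv}P\subseteq K_i+\epsilon\mathbb B$ for every $i$.

Let $G$ be the least-volume ellipsoid containing $P$, so that $\frac1d\diamond G\subseteq\operatorname{conv}P$. If every semiaxis of $\frac1d\diamond G$ is at least $2\epsilon$, then

$$\tfrac1{2d}\diamond G+\epsilon\mathbb B\subseteq\tfrac1d\diamond G\subseteq K_i+\epsilon\mathbb B,$$

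and $G$ fits $K$ by cancellation. Otherwise one semiaxis of $G$ is less than $2d\epsilon$ and the others are at most $d$. This gives both remaining claims. ∎

**Lemma 2.** *Let $\Gamma=2d+1$, $0<a'\le a$ and $|t-s|\le a$. Let $G\supseteq\Omega_a(s)$ be an ellipsoid and put $E=\Gamma\diamond G$. Then $\Omega_a(t)\subseteq E$. If $G$ fits $\Omega_a(s)$, then $\Omega_{a'}(t)$ contains a translate of $\frac{a'}{2d\Gamma^2a}\diamond E$.*

*Proof.* Take $z\in\Omega_0(s)\subseteq G$. By (8),

$$\Omega_a(t)\subseteq\Omega_{(d+1)a}(s)\subseteq(d+1)\Omega_a(s)-dz\subseteq E .$$

If $G$ fits, then $\frac1{2d}\diamond G\subseteq\Omega_a(s)\subseteq\Omega_{\Gamma a}(t)$. Shrink this inclusion by the factor $a'/(\Gamma a)$ toward a point of $\Omega_0(t)$, and apply (8). ∎

The protocol locates $\Omega_a(t)$ at decreasing values of $a$. Each level works in the frame supplied by the previous one, and coarse levels are refreshed less often.

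**Theorem 1.** *Suppose Assumptions 1–3 hold, $\gamma>0$, and (5) holds with $\delta=\gamma/4$. There is a constant $C$, depending only on $d$ and $r$, such that every rate $R\ge CD^2\Lambda$ is sufficient. The disagreement converges to zero exponentially.*

*Proof.* We construct the signal required by Proposition 1. Steps 1–3 treat $d\ge2$.

*Step 1: the protocol.* Put $a_0=4(\tau+\gamma)$ and $\Theta=(4a_0/\gamma)^{1/(1-q^r)}$. Define

$$a_j=a_0\Theta^{-(1-q^j)},\qquad \epsilon_0=\tfrac14(d\Gamma)^{-d},\qquad \epsilon_j=\epsilon_0\,a_j/a_{j-1}\quad(1\le j\le r).$$

Then $a_r=\gamma/4$. For $0\le j\le r$ and each multiple $t$ of $a_j/2$, there is a *job* $(j,t)$. It starts at time $t-r\tau$ if $j=0$, and at time $t-(r+1-j)\tau$ otherwise. Its input is a commonly known ellipsoid $E\supseteq\Omega_{a_j}(t)$.

Agent $i$ applies the map of Lemma 1, with accuracy $\epsilon_j$, to $E\cap\{\psi_i(t,\cdot)\ge\gamma-a_j\}$. It knows this set when the job starts. In each of $D$ successive exchanges, every agent sends its vector to its neighbors and takes the entrywise maximum with theirs. All agents then hold the global maximum and compute the same ellipsoid $G_j(t)\supseteq\Omega_{a_j}(t)$. Each exchange is allotted $\tau_0+a_j/(4D)$ seconds, so the job lasts $\tau+a_j/4$.

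The *predecessor* of $(j,t)$ is $(j',s)$, where $j'=\max\{j-1,0\}$ and $s$ is the largest multiple of $a_{j'}/2$ with $s\le t-a_{j'}/2$. The input of $(j,t)$ is $E=\Gamma\diamond G_{j'}(s)$. Since $t-s\le a_{j'}$, Lemma 2 shows that $E$ is a valid input.

The predecessor finishes in time. For $j\le1$, it ends at $s-r\tau+\tau+a_0/4\le t-r\tau$. For $j\ge2$, it ends at $s-(r+1-j)\tau+a_{j-1}/4\le t-(r+1-j)\tau$.

*Step 2: correctness.* The first level-$0$ job needs an initial input. The set $\Omega_\gamma(t)$ lies in the workspace, so (8) gives a known ellipsoid containing $\Omega_{a_0}(t)$.

If a level-$0$ output does not fit, Lemma 1 shows that the next input has at most $2(d\Gamma)^d\epsilon_0=1/2$ times the volume of the current input. Every level-$0$ input contains a ball of radius $a_0$. Hence some output fits within a known number of jobs.

If the output of a predecessor fits, then $\Omega_{a_j}(t)$ contains a translate of $(2d\epsilon_j)\diamond E$. This follows from Lemma 2, because $\epsilon_0\le1/(4d^2\Gamma^2)$. By Lemma 1, $G_j(t)$ also fits. Starting the higher levels in turn after this initial phase, all outputs fit from a known time on.

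The center $z$ of $G_r(t)$ lies in $\Omega_{\gamma/4}(t)$, so $\phi_i(t,z)\ge3\gamma/4$ for all $i$. It is available at time $t+\gamma/16$. Use it on $[t+\gamma/8,\,t+\gamma/4)$. By (4), its depth there is at least $\gamma/2=2\delta$.

*Step 3: the rate.* Assign the slots of each link cyclically to $(r+1)D$ subchannels, one for each level and exchange. A level-$j$ message of $b_j$ bits is then sent within $(b_j+1)(r+1)D/R$ seconds. Successive messages on a subchannel are $a_j/2$ apart. The timetable is therefore met if

$$R\ge4(r+1)D^2\max_j\frac{b_j+1}{a_j}.$$

We have $b_0=O(1)$. For $j\ge1$, Lemma 1 and (3) give

$$\frac{b_j+1}{a_j}=O\Big(a_0^{-1}\,\Theta^{\,1-q^j+\frac{d-1}2(1-q)q^{j-1}}\Big)=O(\Theta/a_0).$$

Finally, $\Theta/a_0=4\cdot16^\beta\Lambda$.

*Step 4: the case $d=1$.* Here $W=[-1,1]$. Each function $\ell_i(t)=\underline x_i(t-\mu)$ is $1$-Lipschitz, and $\max_i\ell_i(t)+T\in\Omega_0(t)$.

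Fix $h'>h>0$. Agent $i$ keeps a number $Q_i(k)$, initially zero, which at step $k$ moves by exactly $h'$ toward $\ell_i(kh)$, with ties broken upward. The error $e_k=|Q_i(k)-\ell_i(kh)|$ satisfies

$$e_k\le\max\{h',\,e_{k-1}+h-h'\}.$$

So $e_k\le h'$ after a known number of steps.

The integers $Q_i(k)/h'$ all have the same parity. The maximum of $Q_i(k)$ over any fixed group of agents thus changes by exactly $\pm h'$, and one bit per step describes it. Suppose all agents know $Q(k)=\max_iQ_i(k)$ by time $kh+\Delta$ and use $Q(k)+T$ for the next $h$ seconds. This waypoint has depth at least

$$\gamma-h'-h-\Delta. \tag{9}$$

Running $D$ one-bit exchanges on $D$ subchannels from time $kh-\tau$ gives $\Delta=2D^2/R$. With $h=\gamma/8$, $h'=\gamma/4$ and $R\ge16D^2/\gamma$, the bound (9) is at least $\gamma/2$. ∎

We turn to the converse. Fix a protocol that achieves safe consensus, and two agents $A$ and $B$ at hop distance $D$. Give every other agent the constant corridor $\mathcal S$. Fix an admissible *base* pair of corridors for $A$ and $B$, and an initial state.

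A *history* is an admissible motion of finite duration that starts and ends at the base pair. An *experiment* is an admissible continuation that, on its own clock, rests at the base pair during $[-H,0]$. Normalized coordinates refer to this clock. Each specific experiment below is stopped, in the original coordinates, after a bounded time. We take $\mathcal S$ large enough to contain these experiments and their modifications in Lemma 3.

**Lemma 3.** *For every $\eta>0$ there is a history after which every experiment satisfies*

$$\|x_A(t)-x_B(t)\|\le\eta,\qquad t\ge0. \tag{10}$$

*Moreover, whenever the sets $\mathcal X_i(t)+sW$, for $i\in\{A,B\}$ and $0\le s\le\tau$, lie in the workspace at time $t+s$,*

$$x_i(t+\mu)-\mu W\subseteq\mathcal X_i(t)+2\eta\mathbb B,\qquad i\in\{A,B\}. \tag{11}$$

*Proof.* Suppose every history has an experiment violating (10) at some time $t$. Follow it until time $t+H+1$, then retrace the corridor motion slowly back to the base pair. This is admissible because $-sW\subseteq W$ for small $s>0$. The result is a longer history containing the violation, whatever follows it. Repeating this gives an admissible family for which consensus fails, a contradiction.

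For $\mu=0$, (11) follows from safety. Let $\mu=\tau-H>0$. A change made to one corridor after time $t$ is seen by its owner only after $t-H$. It cannot affect the other agent by time $t-H+\tau=t+\mu$.

Fix $w\in W$ and modify the experiment twice on $[t,t+\tau]$, stopping both corridors afterward. First replace the corridor of $B$ at time $t+s$ by $\mathcal X_B(t)+sW$. By (2) this only enlarges it, so the family is admissible. The position $x_A(t+\mu)$ is unchanged.

Next also replace the corridor of $A$ by $\mathcal X_A(t)+sw$. A translate of $-TW$ lying in both corridors at time $t$ stays in both if it moves with velocity $w$, so this family is admissible too. This second change leaves $x_B(t+\mu)$ unchanged.

By (10) in both modified experiments, the final position of $A$ at time $t+\mu$ is within $2\eta$ of the original one. Safety in the last experiment thus gives

$$x_A(t+\mu)\in\mathcal X_A(t)+\mu w+2\eta\mathbb B$$

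in the original experiment. Since $w$ was arbitrary, (11) follows for $A$, and by symmetry for $B$. ∎

Let $\gamma>0$. Let $K_A(t)$ and $K_B(t)$ be compact convex sets with Hausdorff speed at most $1$ that always intersect. Then the corridors $\mathcal X_i(t)=K_i(t)-TW$ are admissible. Take $\eta=\gamma/3$ and cancel $-\mu W$ in (11). Together with (10) and $W\subseteq d\mathbb B$, this shows that, with $\rho=(d+1)\gamma$,

$$\operatorname{dist}\big(x_i(t+\mu),K_j(t)\big)\le\rho\qquad\text{for all }i,j\in\{A,B\}. \tag{12}$$

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\mathcal S$ contains a sufficiently large ball, of radius depending on $W,T,\tau,H$. If $R$ is sufficient for some actuator limits, then $\gamma>0$ and*

$$R\ge c\,\theta^{1+\beta}\Lambda/\nu,$$

*where $c>0$ depends only on $d$ and $r$.*

*Proof.*

*Step 1: a bound valid in every dimension.* Let $\gamma>0$, and choose an integer $n\ge1$ with $3\rho n\ge H+\mu$. Let $K_B$ be a fixed segment of length $3\rho$. Let $K_A(t)$ be a point starting at one end. In each of $n$ consecutive intervals of length $3\rho$, it either rests or crosses to the other end.

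By (12), the motion of $B$ up to time $3\rho n+\mu$ distinguishes all $2^n$ choices. That motion is determined by the bits $A$ sends in slots contained in $[-H,3\rho n+\mu]$. There are at most $6\rho n\nu R$ such bits. Hence

$$R\ge\frac1{6(d+1)\nu\gamma}. \tag{13}$$

If $\gamma\le0$, the protocol also works for every clearance $T'>\mu$. Applying (13) as $T'\downarrow\mu$ gives a contradiction. This proves that $\gamma>0$, and it proves the theorem for $d=1$. From now on $d\ge2$.

*Step 2: hiding a contact point in convex sets.* Divide lengths and times by $\lambda=\theta\tau$, which preserves speeds. Let $\Theta\ge1$ and an integer $M\ge8\sqrt d$ be parameters. Put

$$k_j=\big\lceil\Theta^{(1-q)q^j/2}\big\rceil\ \ (0\le j<r),\qquad k_r=2,\qquad \ell_0=1,\qquad \ell_{j+1}=\frac{\ell_j}{Mk_j}.$$

The only time block of level $0$ is $[0,1)$. For $j<r$, divide the middle third of each level-$j$ block into $k_j^2$ equal half-open blocks of level $j+1$. There are $n_j=(k_0\cdots k_{j-1})^2$ blocks of level $j$, each of length $3^{-j}/n_j\ge\ell_j^2$. Since $\Theta^{1-q^j}\le n_j\le4^j\Theta^{1-q^j}$, identity (3) gives

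$$n_{j+1}k_j^{d-1}\ge\Theta\ \ (0\le j<r),\qquad \ell_{r+1}^2\ge(2M)^{-2r-2}\,\Theta^{-(1-q^r)}. \tag{14}$$

A *table* of level $j\le r$ assigns a vector

$$\xi_j(I,c)\in\Xi_j=\ell_{j+1}\{0,\dots,k_j-1\}^{d-1}$$

to each level-$j$ block $I$ and each $c\in\ell_j\mathbb Z^{d-1}$ with $\|c\|\le1$. Agent $A$ holds the tables of even level, and $B$ holds those of odd level.

Let $\omega_I(t)$ be the continuous function that vanishes outside $I$, equals $1$ on its middle third, and is affine on each outer third. Let $\chi$ be a fixed smooth function on $\mathbb R^{d-1}$, equal to $1$ on $\|y\|\le1/4$ and supported in $\|y\|<1/2$. Define

$$g_j(t,y)=\sum_{I,c}\chi\Big(\frac{y-c}{\ell_j}\Big)\Big(\|y-c-\omega_I(t)\xi_j(I,c)\|^2-\|y-c\|^2\Big).$$

At most one term is nonzero at any $(t,y)$. The bracket is affine in $y$, with $\|\xi_j\|\le\sqrt d\,\ell_j/M$ and $|\dot\omega_I|\le3/\ell_j^2$. Hence $|g_j|$, $\|\nabla_yg_j\|$, $\|\nabla_y^2g_j\|$ and $|\partial_tg_j|$ are all at most $C_d'/M$. Fix $M$ so that $(r+1)C_d'/M\le1/2$. Set

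$$f_A=\tfrac12\|y\|^2+\sum_{j\text{ even}}g_j,\qquad f_B=\tfrac12\|y\|^2+\sum_{j\text{ odd}}g_j,$$

$$K_A(t)=\{(y,s):\|y\|\le1,\ f_A\le s\le2\},\qquad K_B(t)=\{(y,s):\|y\|\le1,\ -2\le s\le-f_B\}.$$

These sets are convex and have Hausdorff speed at most $1$. At $t=0$ they do not depend on the tables, so one history from Lemma 3 serves for all tables.

For $t\in[0,1)$, let $I_0\supset\dots\supset I_J$ be the blocks containing $t$. Put

$$c_0=0,\qquad c_{j+1}=c_j+\omega_{I_j}(t)\,\xi_j(I_j,c_j),\qquad y^\star=c_{J+1}.$$

This is well defined, since $\omega_{I_j}(t)=1$ for $j<J$ and therefore $c_j\in\ell_j\mathbb Z^{d-1}$ for $j\le J$. Also

$$\|y^\star-c_j\|\le\sum_{i\ge j}\ell_i/8<\ell_j/4.$$

Near $y^\star$ we thus have $g_j=\|y-c_{j+1}\|^2-\|y-c_j\|^2$ for $j\le J$, and $g_j=0$ for $j>J$. The sum $f_A+f_B$ telescopes there to $\|y-y^\star\|^2$. Its Hessian is everywhere at least the identity, so

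$$f_A+f_B\ge\tfrac12\|y-y^\star\|^2,\quad\text{with equality at }y^\star .$$

In particular the two sets intersect. For $t\ge1$ they intersect at the origin.

Suppose a point $(y,s)$ is within $\rho'=\rho/\lambda\le1$ of both $(y_1,s_1)\in K_A(t)$ and $(y_2,s_2)\in K_B(t)$. Since $f_B$ is $2$-Lipschitz on the unit ball,

$$\tfrac12\|y_1-y^\star\|^2\le s_1-s_2+2\|y_1-y_2\|\le6\rho'.$$

Hence $\|y-y^\star\|\le5\sqrt{\rho'}$. Now choose

$$\Theta=(c_*\lambda/\gamma)^{1+\beta},\qquad c_*=\frac{(2M)^{-2r-2}}{101(d+1)}.$$

If this number is below $1$, then $\theta^{1+\beta}\Lambda\le(1+1/c_*)^\beta/\gamma$, and (13) proves the theorem. Otherwise, since $(1+\beta)(1-q^r)=1$, (14) gives $10\sqrt{\rho'}<\ell_{r+1}$.

At the midpoint of a level-$r$ block, $y^\star$ lies in $\ell_{r+1}\mathbb Z^{d-1}$. By (12), each of $A$ and $B$ can therefore recover it by rounding its own position.

*Step 3: only $r$ rounds are available.* Return to unscaled time. All positions just used occur by time $\lambda+\mu=-H+(r+1)\tau$.

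For $1\le j\le r$, define the $j$th *message* of $A$ as its bits in the slots that start in $(-H+(j-1)\tau,\,-H+j\tau]$ and end by $-H+r\tau$. Define the messages of $B$ likewise. Earlier bits do not depend on the tables. The messages have fixed lengths and contain $b\le2\nu r\tau R$ bits in total.

The other agents hold no table data, and a bit needs at least $\tau$ seconds after its slot to influence the opposite agent. Hence each $j$th message is a function of its sender's tables and the messages of earlier rounds. Likewise, the positions of $A$ or $B$ up to time $\lambda+\mu$ are functions of that agent's tables and all the messages.

*Step 4: round elimination.* We adapt the argument of [19] to many time blocks at once. Choose all table entries independently and uniformly. For a level-$j$ block $I$, define the selected entry

$$P_j(I)=\xi_j(I,c(I)),$$

where $c([0,1))=0$ and $c(I')=c(I)+P_j(I)$ for each child $I'$ of $I$. Let $P_j$ collect these entries over all level-$j$ blocks.

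Let $Z_j$ consist of the messages of the first $j$ rounds and $P_0,\dots,P_{j-1}$. Fixing $Z_j$ imposes one set of conditions on the tables of $A$ and a separate set on those of $B$. So the two agents' tables are independent given $Z_j$.

Let $e_j$ be the expected total variation distance between the law of $P_j(I)$ given $Z_j$ and the uniform law, averaged over level-$j$ blocks. Then $e_0=0$. We claim that

$$e_{j+1}\le e_j+\sqrt{b/\Theta},\qquad 0\le j<r. \tag{15}$$

Let $Y$ be the $(j+1)$th message of the holder of level $j+1$. For each level-$(j+1)$ block $I'$ with parent $I$, and each $p\in\Xi_j$, put

$$Q(I',p)=\xi_{j+1}(I',c(I)+p).$$

By (14) there are at least $\Theta$ of these variables. They are uniform, mutually independent, and jointly independent of $P_0,\dots,P_{j-1}$. Writing $\mathsf I$ for mutual information in nats, we obtain

$$\sum_{I',p}\mathsf I\big(Q(I',p);Z_j,Y\big)\le\mathsf I(Q;Z_j,Y)=\mathsf I(Q;Z_j,Y\mid P_0,\dots,P_{j-1})\le b\ln2 .$$

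Let $\Delta(I',p)\in[0,1]$ be the total variation distance from uniform of the law of $Q(I',p)$ given $(Z_j,Y)$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and Jensen's inequality show that the average of $\mathbb E\Delta(I',p)$ over $(I',p)$ is at most $\sqrt{b/\Theta}$.

Given $Z_j$, the pair $(Q,Y)$ depends on one agent's tables. The vector $P_j$ and the other message of round $j+1$ depend on the other agent's tables, so they are conditionally independent of $(Q,Y)$. Consequently the law of $P_{j+1}(I')=Q(I',P_j(I))$ given $Z_{j+1}$ has distance $\Delta(I',P_j(I))$ from uniform.

For the same reason, the law of $P_j(I)$ given $(Z_j,Y)$ equals its law given $Z_j$. Replacing that law by the uniform law changes the conditional expectation of $\Delta(I',P_j(I))$ by at most the distance between the two laws. Averaging over $I'$ proves (15).

Finally, by Steps 2 and 3, each agent can compute $c(I)+P_r(I)$ for every level-$r$ block from its own tables and $Z_r$. The point $c(I)$ is determined by $Z_r$. Given $Z_r$, the entry $P_r(I)$ is therefore a function of each of two independent variables, so it is constant. As $|\Xi_r|\ge2$, this gives $e_r\ge1/2$. By (15),

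$$2\nu r\tau R\ \ge\ b\ \ge\ \frac{\Theta}{4r^2}=\frac{(c_*\theta\tau/\gamma)^{1+\beta}}{4r^2}.$$

Since $\Theta\ge1$ forces $\tau\ge\gamma$, the theorem follows. ∎

**Corollary 1 (data-rate theorem).** *Under Assumptions 1–3, $R^\star=\infty$ if $\tau\ge T+H$. Otherwise*

$$\frac{c\,\theta^{1+\beta}}{\nu}\,\Lambda\ \le\ R^\star\ \le\ CD^2\Lambda,$$

*with $c,C>0$ depending only on $d$ and $r$. For $H=0$, one has $\theta=1$ and $\Lambda=T^{-1}(1-\tau/T)^{-(d+1)/2}$.*

*Proof.* Combine Theorems 1 and 2, noting that $\gamma>0$ exactly when $\tau<T+H$. ∎

**Remark 3.** For $d\ge2$, the order of the speed in (5) cannot be reduced in general, because intersections of slowly moving sets can move quickly (compare [22]). Take $W=\mathbb B$ and $\mathcal S=S\mathbb B$ with $S$ large, and let $\mathbf e_1,\mathbf e_2$ be orthonormal. Let $K_A$ be the segment joining $\pm\frac S2\mathbf e_1$. For $0\le t\le8\rho$, let $K_B(t)$ be the segment joining $\pm(\frac S2\mathbf e_1+4\rho\mathbf e_2)$, shifted by $(t-4\rho)\mathbf e_2$. By (12), $\mathbf e_1^\top x_A$ falls from at least $S/4-\rho$ to at most $\rho-S/4$ in time $8\rho$. This takes a speed of order $S/\gamma$ at every bit rate.

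**Remark 4.** The power of $\tau/\gamma$ is caused by the corridors being held by different agents. An agent that knew all of them could broadcast the level-$0$ frames and then name a grid point of $\Omega_{\gamma/4}(t)$. By Lemma 2, that takes only $O(\log(2+\tau/\gamma))$ bits per waypoint.

**Remark 5.** For $d\ge2$, some dependence on $\theta$ is unavoidable. If $H\ge\tau$ is within $T/2$ of $(r+1)\tau$, the proof of Theorem 1 runs with one more level, taking $\mu=(r+1)\tau-H$. We do not determine the transition between consecutive exponents, or the optimal dependence on $d$ and on a general graph.

For the scalar agents of [3] on a tree, the constant can be found exactly.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $d=1$, the graph is a tree, $H\le\tau$ and $\gamma>0$. Then $R^\star=(D+2)/\gamma$. Every larger rate is sufficient whenever $W\subset\mathcal U_i$ for all $i$.*

*Proof.* Put $h=1/R$. For sufficiency, use Step 4 of Theorem 1. Let $n_{ij}\le D-1$ be the largest hop distance from $i$ to an agent on its side of the edge $(i,j)$. Agent $i$ sends $j$ the $k$th increment of the maximum over that side, in the slot starting at $kh-\tau+n_{ij}(h+\tau_0)$.

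The bits it needs have arrived by then, since $n_{li}\le n_{ij}-1$ for its other neighbors $l$. Hence $\Delta=Dh$ in (9). If $R>(D+2)/\gamma$ and $h'$ is close to $h$, then (9) is positive, and Proposition 1 applies with a small $\delta$.

For necessity we use the standard volume argument [5], after the history from Lemma 3. Agent $A$ is a leaf. Give it the corridor $c(t)+[-T,T]$, where $c$ is $1$-Lipschitz and $c(0)=0$. Give all other agents the whole workspace. Let $t_1<t_2<\cdots$ be the starting times of its slots after $-H$. Its $k$th bit is a function of $c$ on $[0,t_k+H]$.

For a realizable string of $k$ bits, let $V_k$ be the closure of the set of compatible values of $c(t_k+H)$. The two candidates for $V_{k+1}$ cover $V_k+[-h,h]$. We can thus choose the bits successively so that the Lebesgue measures satisfy $|V_{k+1}|\ge|V_k|/2+h$.

For large $n$, in a correspondingly large workspace, two paths therefore produce the same $n$ bits and differ by at least $2h-\eta$ at time $t_n+H$. Continue them apart with slopes $\pm1$. Agent $B$ has the same position in both experiments at time $t_n+(D+1)h+\tau$. Safety of $A$ and (10) then give

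$$2h-\eta+2\big(\mu+(D+1)h\big)\le2T+2\eta .$$

Letting $\eta\to0$ yields $(D+2)h\le\gamma$. ∎

## IV. Numerical Illustration

The values below are evaluations of the theorems, not simulations.

Place the five scalar agents of [3] on a path, so that $D=4$. Their input intervals intersect in $(-1.10,1.50)$, which contains $W=[-1,1.4]$. A common corridor width of $0.6$ gives $T=0.25$ s. Without preview, Theorem 3 gives $R^\star=120$ bits per second for $\tau_0=50$ ms, and $R^\star=600$ bits per second for $\tau_0=60$ ms. For $\tau_0\ge62.5$ ms, $R^\star=\infty$.

For fixed $\tau$, $H$ and graph, Corollary 1 shows that $R^\star$ grows like $\gamma^{-(1+\beta)}$ as $\gamma\to0$. The exponent $1+\beta$ takes the following values.

| Preview | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $0\le H<2\tau$ | $1$ | $3/2$ | $2$ |
| $2\tau\le H<3\tau$ | $1$ | $9/8$ | $4/3$ |
| $3\tau\le H<4\tau$ | $1$ | $27/26$ | $8/7$ |

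## V. Conclusions

This paper quantified the communication needed for safe consensus when moving convex constraints are known only locally. For deterministic protocols over error-free links, and with actuators satisfying (5), a finite rate suffices in every bounded workspace exactly when the latency is less than clearance plus preview. The required rate was determined up to constants for each fixed dimension, graph and ratio $H/\tau$, and exactly for scalar agents on trees with $H\le\tau$. Lossy links, unsynchronized clocks, and the optimal dependence on the graph remain open.
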